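\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Minimax regret of inexact online proximal mirror descent]{Minimax dynamic regret of inexact online proximal mirror descent for time-varying composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study time-varying convex composite optimization with one inexact gradient and one inexact proximal mirror step per round. On $\R^n$, the dynamic regret bound of Choi, Lee and Yun is quadratic in the path length $\Sigma_T$ of the minimizers. We change the point at which the step is taken and obtain three improvements. (i) The term $\Sigma_T^2$ is replaced by $(\int_0^\infty\sqrt{N_T(r)}\,dr)^2$, where $N_T(r)$ counts the jumps of the minimizers larger than $r$. For bounded minimizers this is at most linear in their $p$-variation, for every $1\le p<2$. The bound is optimal up to a constant for every prescribed jump profile. (ii) When error tolerances are known, the square of the accumulated error disappears. (iii) At the critical exponent $p=2$, the minimax regret with exact computations and $2$-variation $V$ is $(1+o(1))LV\log^2T/(2\pi^2)$, where $L$ is the smoothness constant. It is half of this without a regularizer. The lower bounds concern deterministic methods in dimension $n\ge 4T$.
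\end{abstract}

\maketitle

\section{Introduction}

In many estimation and control tasks, a convex program changes whenever new data arrive, and there is time for only one solver step between changes \cite{SDPLG}. With a sparsity or low-rank penalty, the program has the form
\[
\min_{x\in\Omega}f_k(x):=g_k(x)+h_k(x),\qquad k=1,2,\dots,
\]
where $\Omega\subset\R^n$ is convex, $g_k$ is smooth and convex, and $h_k$ is convex. An inexact proximal mirror step from a base point $z_k$ is
\begin{equation}\label{step}
x_k\approx_{\epsilon_k}\argmin_{x\in\Omega}\Big\{h_k(x)+\ip{\nabla g_k(z_k)+e_k}{x}+\frac1\lambda V_\omega(x,z_k)\Big\}.
\end{equation}
Here $V_\omega$ is a Bregman divergence and $e_k$ is the gradient error. The symbol $\approx_{\epsilon_k}$ means that $x_k\in\Omega$ lies within distance $\epsilon_k$ of the exact minimizer. The usual online method takes $z_k=x_{k-1}$.

Let $x_k^*$ minimize $f_k$ on $\Omega$, and put $x_0^*:=x_0$, where $x_0\in\Omega$ is the initial point. We judge a method by its dynamic regret
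\[
R_T=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big).
\]
With sums and maxima over $1\le k\le T$, we write
\begin{gather*}
\Sigma_T=\sum\|x_k^*-x_{k-1}^*\|,\qquad \bar\Sigma_T=\sum\|x_k^*-x_{k-1}^*\|^2,\qquad D_T=\max\|x_k^*-x_0\|,\\
E_T=\sum\|e_k\|,\qquad P_T=\sum\epsilon_k .
\end{gather*}

For strongly convex losses, bounds linear in the path length and the errors were proved in \cite{DSR,ASD}. Without strong convexity, the bound in \cite{ASD} needs a bounded domain and contains a term of order $T$. Choi, Lee and Yun \cite{CLY} removed both restrictions. For $z_k=x_{k-1}$ they obtained
\begin{equation}\label{old1}
R_T=O(1+\Sigma_T+\bar\Sigma_T+P_T+E_T)
\end{equation}
on bounded domains, and
\begin{equation}\label{old2}
R_T=O\big(1+P_T+\bar\Sigma_T+(E_T+P_T+\Sigma_T)^2\big)
\end{equation}
on $\R^n$.

Related results come from online learning, where the loss is paid before the gradient is seen. The work \cite{YZJY} gives $O(1+\Sigma_T)$ for smooth losses with interior minimizers on a bounded domain. Jacobsen and Cutkosky \cite{JC} treat smooth losses on unbounded domains, given exact feedback and a bound on the gradients at a reference point. For fixed $D_T$, their bound against the minimizers is linear in $\Sigma_T$ up to logarithms. For Lipschitz losses, the wavelet and kernel methods of \cite{ZCP,JO,JROC} go beyond the path length, again up to logarithms. In particular, \cite{JO} uses squared increments of local averages of the comparators. We also mention the recent papers \cite{ZJCZ}, on gradient variation in unbounded domains, and \cite{KMT}, on acceleration over compact domains when the function values change slowly.

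Our aim is to find the optimal dependence of the regret of \eqref{step} on the motion of the minimizers. For $r>0$, let $N_T(r)$ be the largest $N$ for which there are times
\[
0\le s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N\le T\quad\text{with}\quad \|x^*_{t_i}-x^*_{s_i}\|>r\ \text{ for all } i.
\]
Define the jump integral and the $p$-variation by
\[
J_T=\int_0^\infty\sqrt{N_T(r)}\,dr,\qquad 
\Sigma_T^{(p)}=\max_{0\le k_0<\dots<k_m\le T}\ \sum_{i=1}^m\|x^*_{k_i}-x^*_{k_{i-1}}\|^p .
\]
Then $\Sigma^{(1)}_T=\Sigma_T$. We have $N_T(r)\le\min\{T,r^{-p}\Sigma_T^{(p)}\}$, and $N_T(r)=0$ if $r\ge 2D_T$ or $r^2\ge\Sigma^{(2)}_T$. Integrating these bounds gives, for $1\le p<2$,
\begin{equation}\label{compare}
J_T^2\le 8D_T\Sigma_T,\qquad
J_T^2\le\frac{4(2D_T)^{2-p}}{(2-p)^2}\,\Sigma_T^{(p)},\qquad
J_T^2\le\Big(1+\frac{\log T}{2}\Big)^2\Sigma_T^{(2)}.
\end{equation}

We construct base points $z_k$ for which $J_T^2$ replaces all the path terms in \eqref{old1} and \eqref{old2}. The construction needs neither $T$ nor any information on the minimizers. Since $D_T\le\Sigma_T$, the new bounds are never of larger order. They can be much smaller: there are paths with $J_T=O(1)$ for which every path-length bound above grows like a power of $T$. We prove a matching lower bound for every jump profile, and at $p=2$ we determine the minimax regret with its leading constant. The base point has to be changed, because with $z_k=x_{k-1}$ the regret can be of order $\Sigma_T^2$ even when $D_T=1$. Table \ref{table} compares the results.

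\begin{table}[t]
\centering\scriptsize
\renewcommand{\arraystretch}{1.5}
\caption{Dynamic regret without strong convexity. The $\tau_k$ are known error tolerances, and $\tilde O$ hides logarithms.}\label{table}
\begin{tabular}{|l|c|c|c|c|}
\hline
Ref.&Regret&Mirror&Inexact&Domain\\\hline
\cite{ASD}&$O(1+T+\Sigma_T+\bar\Sigma_T+P_T+\sum\epsilon_k^2+E_T)$&No&Yes&bounded\\\hline
\cite{CLY}&$O(1+\Sigma_T+\bar\Sigma_T+P_T+E_T)$&Yes&Yes&bounded\\\hline
\cite{CLY}&$O(1+P_T+\bar\Sigma_T+(E_T+P_T+\Sigma_T)^2)$&Yes&Yes&$\R^n$\\\hline
\cite{JC}&$\tilde O(1+\Sigma_T)$ for fixed $D_T$ and $h_k=0$&No&No&unbounded\\\hline
Theorem \ref{thm1}&$O(J_T^2+P_T+E_T)$&Yes&Yes&bounded\\\hline
Theorem \ref{thm2}(1)&$O(J_T^2+P_T+(E_T+P_T)^2)$&Yes&Yes&any\\\hline
Theorem \ref{thm2}(2)&$O(J_T^2+P_T+D_T\sum\tau_k+\sum\tau_k^2)$&Yes&Yes&any\\\hline
Theorem \ref{thm4}&$(1+o(1))\frac{L}{2\pi^2}\Sigma_T^{(2)}\log^2T$, minimax&No&No&$\R^n$\\\hline
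\end{tabular}
\end{table}

Several of our tools are borrowed. Aggregating copies of gradient descent is standard for dynamic regret \cite{ZLZ}, and learning the increments between consecutive scales is the chaining idea of \cite{GG}. Jump counting and greedy stopping times come from the theory of L\'epingle's inequality; see \cite{MSZ}. We handle constraints by the reduction of \cite{CO,C}, and we cancel error terms by a norm penalty in the spirit of \cite{ZC}. The upper bound at $p=2$ uses kernelized gradient descent with spectral density close to $1/|\xi|$, as proposed in \cite{JROC}. What we add there is the exact asymptotics and the matching lower bound. The factor $\log^2T$ is analogous to the one in the Rademacher--Menshov inequality \cite{CLS}. Our lower bounds use a resisting oracle \cite{NY}; see \cite{JGR} for an exact lower bound in the static composite case.

Section 2 contains the assumptions, the algorithm and the theorems. Section 3 collects four lemmas, from which the theorems are deduced in Section 4. Section 5 gives three examples.

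\section{Main results}

All norms are Euclidean, and $\Pi_K$ is the Euclidean projection onto $K$. We write $t_\pm=\max\{\pm t,0\}$ and $\sgn v=v/\|v\|$, with $\sgn0=0$. Our assumptions are those of \cite{CLY}.

\smallskip
\noindent{\bf Assumption 1}
\begin{itemize}
\item Each $g_k:\R^n\to\R$ is convex, and $\nabla g_k$ is $L$-Lipschitz.
\item Each $h_k:\R^n\to\R$ is convex and $B$-Lipschitz.
\item $\Omega$ is closed and convex, and each $f_k$ attains its minimum on $\Omega$.
\end{itemize}
We set $\Gamma=\max_{1\le k\le T}\|\nabla g_k(x_k^*)\|$. If $\Omega=\R^n$, the optimality of $x_k^*$ gives $\Gamma\le B$. The divergence in \eqref{step} is $V_\omega(x,y)=\omega(x)-\omega(y)-\ip{\nabla\omega(y)}{x-y}$.

\smallskip
\noindent{\bf Assumption 2}
\begin{itemize}
\item The function $\omega:\R^n\to\R$ is $\sigma_\omega$-strongly convex, and $\nabla\omega$ is $G_\omega$-Lipschitz.
\end{itemize}

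We fix $0<\lambda<2\sigma_\omega/L$. The endpoint is allowed in the statements of \cite{CLY}, but it must be excluded there too: for $\omega(x)=x^2/2$ and $f_k(x)=g_k(x)=Lx^2/2$ it gives $x_k=-x_{k-1}$, and hence linear regret. Put
\[
\theta=1-\frac{\lambda L}{2\sigma_\omega},\qquad\kappa=\frac{\theta\lambda}{4G_\omega},\qquad\eta=\frac{\kappa}{400},\qquad
\delta_k=\|e_k\|+\Big(L+\frac{G_\omega}{\lambda}\Big)\epsilon_k .
\]
The letter $C$ denotes constants depending only on $L,\lambda,\sigma_\omega,G_\omega$.

The algorithm uses a closed convex set $Z\supset\Omega$, such as $\R^n$, a ball, or $\Omega$ itself. It also accepts optional tolerances $\tau_k\ge0$. At round $k$ it holds a vector $w_k$, with $w_1=0$. It sets
\begin{equation}\label{base}
\hat z_k=x_0+\eta w_k,\qquad z_k=\Pi_Z\hat z_k,\qquad\zeta_k=\sgn(\hat z_k-z_k),
\end{equation}
computes $x_k$ by \eqref{step}, and forms
\begin{equation}\label{feedback}
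F_k=\frac{\nabla\omega(z_k)-\nabla\omega(x_k)}{\lambda},\qquad
b_k=F_k+\tau_k\sgn(z_k-x_0),\qquad a_k=b_k+\ip{b_k}{\zeta_k}_-\,\zeta_k .
\end{equation}
Let $\D=\{2^j:j\in\mathbb Z\}$ and $Q_k=\sum_{i\le k}\|a_i\|^2$. For $r\in\D$, let $\rho_k^r=r$ if $r\ge\sqrt{Q_k}/(2k)$, and $\rho_k^r=0$ otherwise. Starting from $w_1^r=0$ and $q_1^r=0$, and reading $0/0$ as $0$, the algorithm updates
\begin{equation}\label{multi}
\begin{gathered}
w_{k+1}^r=\Pi_{\{\|w\|\le\rho_k^r\}}(w_k^r-a_k),\qquad
q_{k+1}^r=\Pi_{[0,1]}\Big(q_k^r-\frac{\ip{a_k}{w_k^r-w_k^{r/2}}}{2r\sqrt{Q_k}}\Big),\\
w_{k+1}=\sum_{r\in\D}q_{k+1}^r\big(w_{k+1}^r-w_{k+1}^{r/2}\big).
\end{gathered}
\end{equation}
We show in the proof of Lemma \ref{lem2} that only $O(\log(k+1))$ terms of this sum are nonzero. Thus \eqref{multi} costs $O(n\log(k+1))$ operations and makes no further use of $f_k$.

We begin with bounded domains.

\begin{theorem}[Bounded domain]\label{thm1}
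Suppose that Assumptions 1 and 2 hold and that $Z$ has finite diameter $R$. Then the algorithm \eqref{step}, \eqref{base}--\eqref{multi} with $\tau_k=0$ satisfies, for every $T$,
\[
R_T\le C\big(J_T^2+R(E_T+P_T)\big)+(B+\Gamma)P_T .
\]
\end{theorem}

The same path term works without any boundedness.

\begin{theorem}[Whole domain]\label{thm2}
Suppose that Assumptions 1 and 2 hold. Let $\Omega=Z=\R^n$, or more generally let $\Omega\subset Z$ be any closed convex sets. Then the algorithm \eqref{step}, \eqref{base}--\eqref{multi} satisfies the following for every $T$.
\begin{enumerate}
\item If $\tau_k=0$ for all $k$, then
\[
R_T\le C\big(J_T^2+(E_T+P_T)^2\big)+(B+\Gamma)P_T .
\]
\item If $\tau_k\ge\delta_k$ for all $k$, then
\[
R_T\le C\Big(J_T^2+D_T\sum_{k=1}^T\tau_k+\sum_{k=1}^T\tau_k^2\Big)+(B+\Gamma)P_T .
\]
\end{enumerate}
\end{theorem}

All the estimates in \eqref{compare} therefore apply to a single run of the algorithm. For $\omega=\frac12\|\cdot\|^2$, $\lambda=1/L$ and exact computations, the proof gives $R_T\le C_0LJ_T^2$. The absolute constant $C_0$ is about $10^6$, and we have not tried to reduce it.

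To discuss optimality, take $\Omega=\R^n$. A \emph{one-query method} is any deterministic rule that, at round $k$, chooses $z_k$ from its past observations, then receives $g_k(z_k)$, $\nabla g_k(z_k)$ and the whole function $h_k$, and then chooses $x_k$. The exact versions of our algorithm and of the algorithm in \cite{CLY} are of this type.

\begin{theorem}[Optimality for every jump profile]\label{thm3}
Let $n\ge4T$, and let $\nu:(0,\infty)\to\{0,1,\dots,T\}$ be nonincreasing and zero for large arguments. For every one-query method there is a problem satisfying Assumption 1, with $h_k=0$ and unique minimizers, such that $N_T(r)\le\nu(r)$ for all $r>0$ and
\[
R_T\ge\frac{L}{180}\Big(\int_0^\infty\sqrt{\nu(r)}\,dr\Big)^2 .
\]
\end{theorem}

For example, take $\nu=m$ on $(0,D)$ and $\nu=0$ elsewhere. Then $D_T\le D$ and $\Sigma^{(p)}_T\le mD^p$, while $R_T\ge LmD^2/180$. So the order $LD_T^{2-p}\Sigma_T^{(p)}$ is optimal for each $1\le p<2$. At $p=2$ the logarithm in \eqref{compare} is necessary, and the constant can be identified.

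\begin{theorem}[Critical variation]\label{thm4}
Let $n\ge4T$ and $V>0$. Let $\mathcal R_1$ be the infimum, over one-query methods, of the supremum of $R_T$ over all problems on $\R^n$ that satisfy Assumption 1 for some $B$ and have $\Sigma_T^{(2)}\le V$. Define $\mathcal R_2$ in the same way with the restriction $h_k=0$. Then, as $T\to\infty$,
\[
\mathcal R_1=(1+o(1))\frac{LV\log^2T}{2\pi^2},\qquad
\mathcal R_2=(1+o(1))\frac{LV\log^2T}{4\pi^2},
\]
uniformly in $n$, $L$ and $V$. The upper bounds hold in every dimension. They are attained by \eqref{step} with the base points \eqref{kernel} below, which depend on $T$ but not on $V$.
\end{theorem}

We do not determine the minimax regret in fixed dimension or for randomized methods.

\section{Technical lemmas}

The first lemma reduces one inexact step to a linear inequality.

\begin{lemma}\label{lem1}
Let $R\le\infty$ be the diameter of $Z$, let $z_k\in Z$, and let $x_k$ be given by \eqref{step}. Then
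\[
f_k(x_k)-f_k(x_k^*)\le\ip{F_k}{z_k-x_k^*}-\kappa\|F_k\|^2+\delta_k\|z_k-x_k^*\|+(B+\Gamma)\epsilon_k+C\delta_k\min\{\delta_k,R\}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$ and write $u=x_k^*$. Let $y$ be the exact minimizer in \eqref{step}, and put $\tilde F=(\nabla\omega(z)-\nabla\omega(y))/\lambda$. The optimality of $y$ gives
\[
h(y)-h(u)\le\ip{\tilde F-\nabla g(z)-e}{y-u}.
\]
Convexity and smoothness give
\[
g(y)-g(u)\le\ip{\nabla g(z)}{y-u}+\frac L2\|y-z\|^2 .
\]
Let $A=\ip{\tilde F}{z-y}$. By the strong monotonicity and the cocoercivity of $\nabla\omega$,
\begin{equation}\label{A}
A\ge\frac{\sigma_\omega}{\lambda}\|z-y\|^2,\qquad A\ge\frac{\lambda}{G_\omega}\|\tilde F\|^2 .
\end{equation}
In particular $\frac L2\|y-z\|^2\le(1-\theta)A$. Adding the inequalities for $h$ and $g$, we get
\begin{equation}\label{exact}
f(y)-f(u)\le\ip{\tilde F}{z-u}-\theta A+\|e\|\,\|y-u\|.
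\end{equation}

Now put $t=\|x-y\|\le\min\{\epsilon,R\}$. Then $\|F-\tilde F\|\le G_\omega t/\lambda$. Since $\|\nabla g(y)\|\le\Gamma+L\|y-u\|$, we also have
\[
f(x)-f(y)\le\big(B+\Gamma+L\|y-u\|\big)t+\frac L2t^2 .
\]
Combining these with \eqref{exact} and $\|y-u\|\le\|z-u\|+\|z-y\|$ yields
\[
f(x)-f(u)\le\ip{F}{z-u}+\delta\|z-u\|+(B+\Gamma)\epsilon+\frac L2t^2+\Big[\delta\|z-y\|-\frac\theta2A\Big]-\frac\theta2A .
\]
By \eqref{A}, the bracket is at most $\min\{\lambda\delta^2/(2\theta\sigma_\omega),\,\delta R\}$, and
\[
\frac\theta2A\ge2\kappa\|\tilde F\|^2\ge\kappa\|F\|^2-2\kappa(G_\omega t/\lambda)^2 .
\]
The lemma follows because $t^2\le C\delta\min\{\delta,R\}$.
\end{proof}

The next lemma is the main estimate for \eqref{multi}. A single number $W$ measures the oscillation of the partial sums of the $a_k$ over all scales. The algorithm gains a multiple of $W$, whereas the minimizers gain only a multiple of $J_T\sqrt W$.

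\begin{lemma}\label{lem2}
Let $a_1,\dots,a_T\in\R^n$ be arbitrary, and define $w_k$ by \eqref{multi}. There is a number $W\ge0$ such that
\begin{align}
\max_{k\le T}\|w_k\|&\le13\sqrt W,\label{W1}\\
\sum_{k=1}^T\ip{a_k}{w_k}&\le200\,Q_T-\frac W2,\label{W2}\\
\Big|\sum_{k=1}^T\ip{a_k}{x_k^*-x_0}\Big|&\le26\,J_T\sqrt W.\label{W3}
\end{align}
\end{lemma}

\begin{proof}
Write $Q=Q_T$. If $Q=0$ we take $W=0$, so assume $Q>0$.

\smallskip\noindent\textbf{(Step 1)} \emph{The active scales.}
Let $S_k=a_1+\dots+a_k$, $M_k=\max_{i\le k}\|S_i\|$ and $M=M_T>0$. Since $\|a_i\|\le2M_i$, we have $\sqrt{Q_i}/(2i)\le M_i$. Hence, if $r\ge M_k$, induction gives $w^r_{i+1}=-S_i$ for all $i\le k$. It follows that $w_{k+1}^r-w_{k+1}^{r/2}$ vanishes unless
\[
\sqrt{Q_k}/(2k)\le r<2M_k.
\]
As $M_k\le\sqrt{kQ_k}$, this leaves $O(\log(k+1))$ scales. Moreover, $\|w_k^r-w_k^{r/2}\|\le3r/2$, and the numbers $r\in\D$ below $2M$ sum to at most $4M$. Thus $\|w_k\|\le6M$ for $k\le T$.

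\smallskip\noindent\textbf{(Step 2)} \emph{Definition of $W$.}
Put
\[
d_k^r=\|w_k^r-a_k-w_{k+1}^r\|,\qquad\Lambda^r=\sum_{k=1}^Td_k^r,\qquad W=\sup_{r\in\D}r\Lambda^r .
\]
We have $d_k^r\le r+\|a_k\|$, and $\Lambda^r=0$ for $r\ge M$, so $W$ is finite. For an interval $I\subset\{1,\dots,T\}$, telescoping gives
\[
\Big\|\sum_{k\in I}a_k\Big\|\le2r+\sum_{k\in I}d_k^r,
\]
and $2r$ can be replaced by $r$ if $1\in I$. In particular $M\le r+W/r$ for all $r\in\D$, so $W>0$. For $c>0$, choosing $r\in\D$ within a factor $\sqrt2$ of $\sqrt{W/c}$ gives $cr+W/r\le3\sqrt{cW/2}$. Taking $c=1$ and $c=2N$, we obtain
\begin{equation}\label{intervals}
M\le3\sqrt{W/2},\qquad\sum_{i=1}^N\Big\|\sum_{k\in I_i}a_k\Big\|\le3\sqrt{NW}
\end{equation}
for any disjoint intervals $I_1,\dots,I_N$. Together with Step 1, this proves \eqref{W1}.

\smallskip\noindent\textbf{(Step 3)} \emph{One scale.}
We have $\|w_k^r-a_k\|=\|w_{k+1}^r\|+d_k^r$, and $\|w_{k+1}^r\|=\rho_k^r$ whenever $d_k^r>0$. Squaring gives
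\[
2\ip{a_k}{w_k^r}\le\|w_k^r\|^2-\|w_{k+1}^r\|^2+\|a_k\|^2-2\rho_k^rd_k^r .
\]
If $\rho_k^r=0$, then $r<\sqrt Q/(2k)$. By the Cauchy--Schwarz inequality,
\[
\sum_{k:\,\rho_k^r=0}rd_k^r\le\sum_{k=1}^T\Big(\frac{Q}{4k^2}+\frac{\sqrt Q\,\|a_k\|}{2k}\Big)\le\Big(\frac{\pi^2}{24}+\frac{\pi}{2\sqrt6}\Big)Q\le\frac32Q .
\]
Summing over $k$, we conclude that
\begin{equation}\label{onescale}
\sum_{k=1}^T\ip{a_k}{w_k^r}\le2Q-r\Lambda^r .
\end{equation}

\smallskip\noindent\textbf{(Step 4)} \emph{Combining the scales.}
Fix $r\in\D$ and $q\in[0,1]$. Rounds with $Q_k=0$ contribute nothing and are omitted. Put $\ell_k=\ip{a_k}{w_k^r-w_k^{r/2}}$ and $t_k=1/(2r\sqrt{Q_k})$. The update of $q_k^r$ gives
\[
\ell_k(q_k^r-q)\le\frac{(q_k^r-q)^2-(q_{k+1}^r-q)^2}{2t_k}+\frac{t_k\ell_k^2}{2}.
\]
Here $t_k$ is nonincreasing, $|\ell_k|\le\frac32r\|a_k\|$, and $\sum_k\|a_k\|^2/\sqrt{Q_k}\le2\sqrt Q$. Therefore
\[
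\sum_{k=1}^T\ell_k(q_k^r-q)\le\frac1{2t_T}+\frac98r\sqrt Q=\frac{17}8r\sqrt Q .
\]
The left side is zero if $r\ge2M$. Given $s\in\D$, choose $q=1$ for $r\le s$ and $q=0$ for $r>s$, and sum over $r$. Since $\sum_{r\le s}(w_k^r-w_k^{r/2})=w_k^s$, we obtain from \eqref{intervals} that
\[
\sum_{k=1}^T\ip{a_k}{w_k-w_k^s}\le\frac{17}2M\sqrt Q\le19\sqrt{WQ}\le\frac W2+181Q .
\]
Adding \eqref{onescale} with $r=s$ and taking the infimum over $s$ proves \eqref{W2}.

\smallskip\noindent\textbf{(Step 5)} \emph{The minimizers.}
Let $v_k=x_k^*-x_0$. For $r\in\D$ set $v_0^r=0$, and let $v_k^r=v_{k-1}^r$ if $\|v_k-v_{k-1}^r\|\le r$ and $v_k^r=v_k$ otherwise. Then $\|v_k^r-v_k\|\le r$, the sequence $v^r$ changes at most $N_T(r)$ times, and $v^r=0$ for $r\ge D_T$. Hence $v_k=\sum_{r\in\D}(v_k^r-v_k^{2r})$.

Each term of the sequence $v^r-v^{2r}$ has norm at most $3r$. This sequence is zero until its first change, and afterwards it is constant on each of at most $2N_T(r)$ intervals. By \eqref{intervals},
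\[
\Big|\sum_{k=1}^T\ip{a_k}{v_k}\Big|\le\sum_{r\in\D}9r\sqrt{2N_T(r)W}\le18\sqrt{2W}\sum_{r\in\D}\int_{r/2}^r\sqrt{N_T(s)}\,ds\le26J_T\sqrt W.\qedhere
\]
\end{proof}

Both lower bounds rest on the following construction. We write $c(j)$ for the $j$th coordinate of a vector $c$.

\begin{lemma}\label{lem3}
Let $n\ge4T$ and $\beta\in\{1,2\}$. Let $c_1,\dots,c_T\in\R^{2T}$ satisfy $A_k:=c_k(k)>0$ and $H_k^2:=\sum_{j>k}c_k(j)^2>0$. For every one-query method there are a linear isometry $U:\R^{2T}\to\R^n$ and a problem on $\R^n$ satisfying Assumption 1, with $h_k=0$ if $\beta=2$, such that $x_k^*=x_0+Uc_k$ is the unique minimizer of $f_k$ and
\[
f_k(x_k)-f_k(x_k^*)\ge\frac{LA_k^2}{2\beta}\Big(1-\frac{A_k^2}{\beta^3H_k^2}\Big),\qquad1\le k\le T.
\]
\end{lemma}

\begin{proof}
By translation we may take $x_0=0$. We describe the case $L=1$; in general all functions and answers are multiplied by $L$.

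When the method announces $z_k$, choose a unit vector $v_k$ orthogonal to $z_k$ and to all $v_j,z_j,x_j$ with $j<k$. Give the answers
\begin{align*}
h_k(x)&=A_k(\ip{v_k}{x}+A_k)_+,& g_k(z_k)&=0,&\nabla g_k(z_k)&=0&&\text{if }\beta=1,\\
h_k(x)&=0,& g_k(z_k)&=\tfrac38A_k^2,&\nabla g_k(z_k)&=\tfrac12A_kv_k&&\text{if }\beta=2.
\end{align*}
After round $T$, choose orthonormal vectors $v_{T+1},\dots,v_{2T}$ orthogonal to the $3T$ vectors $v_j,z_j,x_j$ with $1\le j\le T$. Put $Uc=-\sum_jc(j)v_j$. As the method is deterministic, it suffices to construct functions $g_k$ that agree with the answers and have the stated properties.

Fix $k$, drop it from $v_k,z_k,A_k,H_k$, and let $u=Uc_k$. Let $\mathcal P$ be the orthogonal projection onto the span of $\{v_j:j>k\}$. Then
\begin{equation}\label{hidden}
\ip vz=0,\qquad\ip vu=-A,\qquad \mathcal Pz=\mathcal Px_k=\mathcal Pv=0,\qquad\|\mathcal Pu\|=H .
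\end{equation}

\smallskip\noindent\textbf{(Case 1)} $\beta=1$. Let
\[
g_k(x)=\min_{0\le t\le1}\tfrac12\|x-(1-t)z-tu\|^2 .
\]
This is half the squared distance to a segment, so it is convex with a $1$-Lipschitz gradient. It agrees with the answers at $z$. The function $f_k$ is nonnegative and vanishes only at $u$. With $s=-\ip v{x_k}$, \eqref{hidden} gives
\[
f_k(x_k)\ge\min_{t\in\R}\Big\{A(A-s)+\frac{(s-tA)^2}2+\frac{t^2H^2}2\Big\}
\ge\min_{t\in\R}\Big\{\frac{A^2}2-tA^2+\frac{t^2H^2}2\Big\}=\frac{A^2}2-\frac{A^4}{2H^2}.
\]
In the second inequality we minimized over $s$.

\smallskip\noindent\textbf{(Case 2)} $\beta=2$. Let $y=z-Av/2$ and
\[
g_k(x)=\min_{0\le t\le1}\Big\{\frac12\|x-(1-t)y-tu\|^2+\frac{(1-t)A^2}4\Big\}.
\]
This is the Moreau envelope of a function that is affine on the segment $[y,u]$ and infinite elsewhere. So it is convex with a $1$-Lipschitz gradient. It is nonnegative and vanishes only at $u$.

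For $x=z$, the expression in braces is convex in $t$, and its derivative at $t=0$ is $\ip{z-y}{y-u}-A^2/4=0$. Thus $t=0$ is optimal, which gives $g_k(z)=3A^2/8$ and $\nabla g_k(z)=z-y=Av/2$, as announced. Finally, by \eqref{hidden},
\[
g_k(x_k)\ge\min_{t\in\R}\Big\{\frac{t^2H^2}2+\frac{(1-t)A^2}4\Big\}=\frac{A^2}4-\frac{A^4}{32H^2}.\qedhere
\]
\end{proof}

For Theorem \ref{thm4}, one sequence will define both the optimal method and the worst path. For $T\ge2$ and $m\in\mathbb Z$, let
\[
\alpha=\frac{\sqrt{\log T}}T,\qquad\mu(\xi)=2|\sin(\xi/2)|+\alpha,\qquad\phi_m=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{im\xi}}{\mu(\xi)}\,d\xi .
\]
The sequence $\phi$ is real and even. Below, $o(1)$ depends only on $T$.

\begin{lemma}\label{lem4}
\begin{enumerate}
\item We have $\phi_0=(1+o(1))\pi^{-1}\log T$ and $\sum_j\phi_j^2\le1/\alpha$. For $m\ge1$ we have $\sum_j(\phi_{j+m}-\phi_j)^2\le m$.
\item For any $F_1,\dots,F_T\in\R^n$, the number $\mathcal E=\sum_{j,k=1}^T\phi_{k-j}\ip{F_k}{F_j}$ is nonnegative, and
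\[
\Big(\sum_{k=1}^T\ip{F_k}{x_k^*-x_0}\Big)^2\le(1+o(1))\,\frac{\log T}\pi\,\Sigma_T^{(2)}\,\mathcal E .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On $[-\pi,\pi]$ we have $2|\sin(\xi/2)|\ge2|\xi|/\pi$ and $0\le|\xi|-2|\sin(\xi/2)|\le|\xi|^3/24$. Hence $1/\mu(\xi)-1/(|\xi|+\alpha)$ is uniformly bounded, and $\phi_0=\pi^{-1}\log(1/\alpha)+O(1)$. By Parseval's identity,
\[
\sum_j\phi_j^2\le\frac1\pi\int_0^\infty\frac{d\xi}{(2\xi/\pi+\alpha)^2}=\frac1{2\alpha},\qquad
\sum_j(\phi_{j+m}-\phi_j)^2\le\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin^2(m\xi/2)}{\sin^2(\xi/2)}\,d\xi=m .
\]

(2) Write $V=\Sigma_T^{(2)}$. Let $v_k=x_k^*-x_0$ for $0\le k\le T$, and extend this sequence by $v_k=0$ for $k<0$ and $v_k=v_T$ for $k>T$. Put
\[
\chi_k=\min\{1,(k-T)_+/T\},\qquad u_k=v_k-\chi_kv_T .
\]
Then $u$ is supported in $\{1,\dots,2T\}$, agrees with $v$ up to time $T$, and satisfies $\sum_k\|u_k\|^2\le2TV$.

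Splitting the indices into residue classes modulo $m$ gives $\sum_k\|v_{k+m}-v_k\|^2\le mV$. Also $\sum_k(\chi_{k+m}-\chi_k)^2\le m^2/T$. By the triangle inequality in $\ell^2$,
\[
\Delta(m):=\sum_k\|u_{k+m}-u_k\|^2\le V\min\big\{m(1+\sqrt{m/T})^2,\ 8T\big\}.
\]
Let $\hat u(\xi)=\sum_ku_ke^{ik\xi}$ and $\hat F(\xi)=\sum_{k=1}^TF_ke^{ik\xi}$. We use the classical Fourier series
\[
2|\sin(\xi/2)|=\frac4\pi\sum_{m\ge1}\frac{|1-e^{im\xi}|^2}{4m^2-1}.
\]
Applying the first bound on $\Delta(m)$ for $m\le T$ and the second for $m>T$, we get
\[
\frac1{2\pi}\int_{-\pi}^\pi\mu\|\hat u\|^2d\xi=\frac4\pi\sum_{m\ge1}\frac{\Delta(m)}{4m^2-1}+\alpha\sum_k\|u_k\|^2\le V\Big(\frac{\log T}\pi+O(1)+2\sqrt{\log T}\Big).
\]
On the other hand, $\mathcal E=\frac1{2\pi}\int_{-\pi}^\pi\mu^{-1}\|\hat F\|^2d\xi$. Parseval's identity and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\section{Proofs of main results}

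We first derive an inequality shared by Theorems \ref{thm1} and \ref{thm2}. By \eqref{feedback}, $\ip{a_k}{\zeta_k}\ge0$ and $\|a_k\|\le\|b_k\|$. Since $z_k=\Pi_Z\hat z_k$ and $x_k^*\in Z$, we also have $\ip{\zeta_k}{z_k-x_k^*}\ge0$. Therefore
\[
\ip{a_k}{\hat z_k-x_k^*}\ge\ip{a_k}{z_k-x_k^*}\ge\ip{b_k}{z_k-x_k^*}\ge\ip{F_k}{z_k-x_k^*}+\tau_k\big(\|z_k-x_0\|-D_T\big).
\]
Moreover, $\|a_k\|^2\le2\|F_k\|^2+2\tau_k^2$, so $\kappa\|F_k\|^2\ge200\eta\|a_k\|^2-\kappa\tau_k^2$. By Lemma \ref{lem2},
\[
\sum_{k=1}^T\ip{a_k}{\hat z_k-x_k^*}-200\eta Q_T\le26J_T\sqrt W-\frac{\eta W}2 .
\]
Summing Lemma \ref{lem1} over $k$ and inserting these three estimates, we obtain
\begin{equation}\label{master}
\begin{split}
R_T\le{}&26J_T\sqrt W-\frac{\eta W}2+(B+\Gamma)P_T\\
&+\sum_{k=1}^T\Big(\delta_k\|z_k-x_k^*\|+\tau_k\big(D_T-\|z_k-x_0\|\big)+\kappa\tau_k^2+C\delta_k\min\{\delta_k,R\}\Big).
\end{split}
\end{equation}

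\subsection{Proof of Theorem \ref{thm1}}
The first two terms of \eqref{master} add up to at most $338J_T^2/\eta$. Since $\tau_k=0$ and $\|z_k-x_k^*\|\le R$, the last sum is at most $CR\sum_k\delta_k\le CR(E_T+P_T)$. \qed

\subsection{Proof of Theorem \ref{thm2}}
We have $\|z_k-x_k^*\|\le\|z_k-x_0\|+D_T$. As $x_0\in Z$, \eqref{W1} gives $\|z_k-x_0\|\le\eta\|w_k\|\le13\eta\sqrt W$. Let $X=\sum_{k\le T}(\delta_k-\tau_k)_+$. Then
\[
\sum_{k=1}^T(\delta_k-\tau_k)\|z_k-x_0\|\le13\eta X\sqrt W .
\]
Using this in \eqref{master} and maximizing over $W\ge0$, we find
\[
R_T\le\frac{(26J_T+13\eta X)^2}{2\eta}+D_T\sum_{k=1}^T(\delta_k+\tau_k)+C\sum_{k=1}^T(\delta_k^2+\tau_k^2)+(B+\Gamma)P_T .
\]
If $\tau_k=0$, then $X=\sum_k\delta_k\le C(E_T+P_T)$ and $\sum_k\delta_k^2\le X^2$. Also $D_T\le J_T$, because $N_T(r)\ge1$ for $r<D_T$. This proves (1). If $\tau_k\ge\delta_k$, then $X=0$, and (2) follows. \qed

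\subsection{Proof of Theorem \ref{thm3}}
We may assume that $I:=\int_0^\infty\sqrt{\nu(r)}\,dr>0$. Let $\D_\nu=\{s\in\D:\nu(s)\ge1\}$. For $s\in\D_\nu$, let $m_s$ be the largest power of two not exceeding $\nu(s)$, and put $T'=\max_sm_s\le T$.

Divide $\{1,\dots,T'\}$ into $m_s$ intervals of equal length, which we call $s$-blocks. These partitions are nested and become finer as $s$ decreases. Let $\mathbf 1_k^s\in\R^{T'}$ be the indicator vector of the $s$-block containing $k$, scaled to have norm one. Define $c_0=0$ and
\[
\bar c_k=\frac13\sum_{s\in\D_\nu}s\,\mathbf 1_k^s,\qquad c_k=\frac1{\sqrt2}(\bar c_k,\bar c_k)\in\R^{2T'},\qquad1\le k\le T'.
\]

We first count the jumps of this path. Given $r>0$, take $s\in\D$ with $s/2<r\le s$. The scales below $s$ contribute at most $\sqrt2s/3<r$ to any distance $\|c_k-c_l\|$. If $\nu(s)=0$, there are no other scales, so no jump exceeds $r$. If $\nu(s)\ge1$, the remaining scales are constant on each $s$-block. Hence, for a jump larger than $r$ between times $k<l$, the interval $(k,l]$ contains the first index of an $s$-block. There are thus at most $m_s\le\nu(s)\le\nu(r)$ successive jumps of this size.

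Next, $m_s\ge\nu(s)/2$ and $s\sqrt{\nu(s)}\ge\int_s^{2s}\sqrt{\nu(r)}\,dr$. Therefore
\[
A_k=c_k(k)=\frac1{3\sqrt2}\sum_{s\in\D_\nu}s\sqrt{\frac{m_s}{T'}}\ge\frac I{6\sqrt{T'}},\qquad H_k\ge c_k(T'+k)=A_k .
\]
Apply Lemma \ref{lem3} with horizon $T'$ and $\beta=2$, and set $f_k=f_{T'}$ for $k>T'$. The resulting problem satisfies $N_T\le\nu$ and
\[
R_T\ge\frac{7L}{32}\sum_{k=1}^{T'}A_k^2\ge\frac{LI^2}{180}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm4}}
Let $\beta\in\{1,2\}$. We show that $\mathcal R_\beta=(1+o(1))LV\log^2T/(2\beta\pi^2)$.

\smallskip\noindent\textbf{(Upper bound)} Use the exact step \eqref{step} with $\omega=\frac12\|\cdot\|^2$ and $\lambda=1/L$, from the base points
\begin{equation}\label{kernel}
z_k=x_0-\frac\beta{L\phi_0}\sum_{j=1}^{k-1}\phi_{k-j}F_j,\qquad F_j=L(z_j-x_j).
\end{equation}
We claim that
\begin{equation}\label{beta}
f_k(x_k)-f_k(x_k^*)\le\ip{F_k}{z_k-x_k^*}-\frac\beta{2L}\|F_k\|^2 .
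\end{equation}
For $\beta=1$ this is \eqref{exact}, with $\theta=1/2$ and $A=\|F_k\|^2/L$. For $\beta=2$ we have $F_k=\nabla g_k(z_k)$ and $\nabla g_k(x_k^*)=0$. Then \eqref{beta} is the sum of two standard inequalities for smooth convex functions:
\[
g_k(x_k)-g_k(z_k)\le-\frac{\|F_k\|^2}{2L},\qquad g_k(z_k)-g_k(x_k^*)\le\ip{F_k}{z_k-x_k^*}-\frac{\|F_k\|^2}{2L}.
\]
With $\mathcal E$ as in Lemma \ref{lem4}, the choice \eqref{kernel} gives
\[
\sum_{k=1}^T\Big(\ip{F_k}{z_k-x_0}-\frac\beta{2L}\|F_k\|^2\Big)=-\frac{\beta\mathcal E}{2L\phi_0}.
\]
We sum \eqref{beta}, apply Lemma \ref{lem4}(2), and maximize over $\mathcal E\ge0$:
\[
R_T\le\Big((1+o(1))\frac{V\log T}\pi\,\mathcal E\Big)^{1/2}-\frac{\beta\mathcal E}{2L\phi_0}\le(1+o(1))\frac{L\phi_0V\log T}{2\beta\pi}.
\]
By Lemma \ref{lem4}(1), this is the required bound.

\smallskip\noindent\textbf{(Lower bound)} Let $\gamma>0$ be given by $\gamma^2=V/(T+1/\alpha)=(1-o(1))V/T$. Define $c_k(j)=\gamma\phi_{j-k}$ for $1\le k\le T$ and $1\le j\le2T$. By Lemma \ref{lem4}(1),
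\[
\|c_k\|^2\le\gamma^2/\alpha,\qquad\|c_k-c_l\|^2\le\gamma^2|k-l| .
\]
So the path $0,c_1,\dots,c_T$ has $2$-variation at most $\gamma^2(1/\alpha+T)=V$.

We have $A_k=\gamma\phi_0$. Let $m_0=\lfloor\phi_0^2/4\rfloor$, which tends to infinity and is at most $T$ for large $T$. Lemma \ref{lem4}(1) gives $|\phi_m-\phi_0|\le\sqrt m$, so $\phi_m\ge\phi_0/2$ for $1\le m\le m_0$. Hence $H_k^2\ge m_0A_k^2/4$ for all $k\le T$. For every one-query method, Lemma \ref{lem3} now provides a problem with $\Sigma_T^{(2)}\le V$ and
\[
R_T\ge T\,\frac{L\gamma^2\phi_0^2}{2\beta}\Big(1-\frac4{m_0}\Big)=(1-o(1))\frac{LV\log^2T}{2\beta\pi^2}.
\]
This proves the theorem. \qed

\section{Examples}

We close with three analytic examples; no numerical experiments are reported. The first shows that the base point must be changed, the second measures the gain on rough paths, and the third concerns the error terms.

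\begin{example}
Consider the method $z_k=x_{k-1}$ on $\R^2$ with $x_0=0$, $h_k=0$, $\omega=\frac12\|\cdot\|^2$ and no errors. Put $\ell=\min\{L,1/(2\lambda)\}$. Given a point $u$, the current iterate $x\ne u$ and a small $\psi>0$, choose a positively oriented orthonormal basis $v,v'$ with $x-u=d\,(v\sin\psi+v'\cos\psi)$, where $d=\|x-u\|$. The loss
\[
g(y)=\frac\ell2\big(\ip v{y-u}^2+\psi^2\ip{v'}{y-u}^2\big)
\]
has the unique minimizer $u$. One step sends $x-u$ to
\[
d\big((1-\lambda\ell)\,v\sin\psi+(1-\lambda\ell\psi^2)\,v'\cos\psi\big).
\]
So it turns $x-u$ by the angle $\lambda\ell\psi+O(\psi^3)$ and multiplies its length by $1-O(\psi^2)$. For large $K$, choose $\psi$ so that the angle is $\pi/K$. Then $K$ such rounds multiply $x-u$ by $-(1-O(1/K))$.

Now let $\|u\|=1$ and $x-u=-du$, as is the case initially with $d=1$. Perform the half turn with $K$ so large that the length drops by less than $1$, and then replace $u$ by $-u$. This restores the same configuration with $d$ increased by at least $1$. After $m$ repetitions, one round with the loss $\frac\ell2\|y-u\|^2$ costs at least $\ell(m+1)^2/8$. Thus
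\[
D_T=1,\qquad\Sigma_T=2m+1,\qquad R_T\ge\ell\,\Sigma_T^2/32 .
\]
On the same problem, our algorithm has regret $O(\Sigma_T)$ by Theorem \ref{thm2} and \eqref{compare}.
\end{example}

\begin{example}
Suppose that the computations are exact and that $\|x_k^*-x_l^*\|\le(|k-l|/T)^{1/p}$ for $0\le k,l\le T$, as when a H\"older continuous signal is sampled $T$ times. Then $D_T\le1$ and $\Sigma_T^{(p)}\le1$. Theorem \ref{thm2} gives $R_T=O(1)$ for fixed $1\le p<2$, and $R_T=O(\log^2T)$ for $p=2$.

The path length can equal $T^{1-1/p}$, for instance when the minimizer alternates between two points at distance $T^{-1/p}$. Bounds linear in $\Sigma_T$ then give only $O(T^{1-1/p})$. The bound \eqref{old2} gives $O(T^{2-2/p})$, which is linear in $T$ at $p=2$.
\end{example}

\begin{example}
Let $\Omega=\R$, $x_0=0$ and $h_k=0$. Fix $D,E>0$ and put $\delta=E/(2T)$. Let $g$ be the Huber function with $g(0)=0$ and $g'(x)=\Pi_{[-\delta,\delta]}(Lx)$, so that $g(x)\ge\delta|x|-\delta^2/(2L)$.

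In Problem I, $g_k=g(\cdot-D)$ and the gradients are exact, so $J_T=D_T=D$. In Problem II, $g_k=g$ and $e_k=g'(z_k-D)-g'(z_k)$, so $J_T=0$ and $|e_k|\le E/T$. A deterministic method that observes only gradients produces the same iterates on both problems. Hence
\[
R_T^{\rm I}+R_T^{\rm II}\ge T\Big(\delta D-\frac{\delta^2}L\Big)=\frac{DE}2-\frac{E^2}{4LT}.
\]
The tolerances $\tau_k=E/T$ are valid for both problems. Taking $E/D$ large and then $T$ large shows that the term $D_T\sum_k\tau_k$ cannot be dropped from Theorem \ref{thm2}(2).

Now suppose that the method is given no tolerances and guarantees $R_T\le KJ_T^2$ for exact gradients. The choice $D=E/(4K)$ yields
\[
R_T^{\rm II}\ge\frac{E^2}{16K}-\frac{E^2}{4LT}.
\]
So the term $E_T^2$ in Theorem \ref{thm2}(1) is also necessary.
\end{example}

\begin{thebibliography}{99}

\bibitem{ASD} Ajalloeian A, Simonetto A, and Dall'Anese E. Inexact online proximal-gradient method for time-varying convex optimization. American Control Conference; 2020. p. 2850--2857.

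\bibitem{CLS} Chobanyan S, Levental S, and Salehi H. On the constant in Me\'nshov--Rademacher inequality. Journal of Inequalities and Applications. 2006; Article 68969.

\bibitem{CLY} Choi W, Lee M-S, and Yun S-B. Inexact online proximal mirror descent for time-varying composite optimization. arXiv:2304.04710. 2023.

\bibitem{C} Cutkosky A. Parameter-free, dynamic, and strongly-adaptive online learning. ICML; 2020.

\bibitem{CO} Cutkosky A, and Orabona F. Black-box reductions for parameter-free online learning in Banach spaces. COLT; 2018.

\bibitem{DSR} Dixit R, Bedi AS, Tripathi R, and Rajawat K. Online learning with inexact proximal online gradient descent algorithms. IEEE Transactions on Signal Processing. 2019;67(5):1338--1352.

\bibitem{GG} Gaillard P, and Gerchinovitz S. A chaining algorithm for online nonparametric regression. COLT; 2015. arXiv:1502.07697.

\bibitem{JC} Jacobsen A, and Cutkosky A. Unconstrained online learning with unbounded losses. ICML; 2023. arXiv:2306.04923.

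\bibitem{JO} Jacobsen A, and Orabona F. An equivalence between static and dynamic regret minimization. NeurIPS; 2024. arXiv:2406.01577.

\bibitem{JROC} Jacobsen A, Rudi A, Orabona F, and Cesa-Bianchi N. Dynamic regret reduces to kernelized static regret. NeurIPS; 2025. arXiv:2507.05478.

\bibitem{JGR} Jang U, Das Gupta S, and Ryu EK. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704. 2023.

\bibitem{KMT} Kamijima T, Marumo N, and Takeda A. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425. 2026.

\bibitem{MSZ} Mirek M, Stein EM, and Zorin-Kranich P. Jump inequalities via real interpolation. arXiv:1808.04592. 2018.

\bibitem{NY} Nemirovsky AS, and Yudin DB. Problem complexity and method efficiency in optimization. Wiley; 1983.

\bibitem{SDPLG} Simonetto A, Dall'Anese E, Paternain S, Leus G, and Giannakis GB. Time-varying convex optimization: Time-structured algorithms and applications. Proceedings of the IEEE. 2020;108(11):2032--2048.

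\bibitem{YZJY} Yang T, Zhang L, Jin R, and Yi J. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. ICML; 2016. arXiv:1605.04638.

\bibitem{ZC} Zhang J, and Cutkosky A. Parameter-free regret in high probability with heavy tails. NeurIPS; 2022.

\bibitem{ZLZ} Zhang L, Lu S, and Zhou Z-H. Adaptive online learning in dynamic environments. NeurIPS; 2018. arXiv:1810.10815.

\bibitem{ZCP} Zhang Z, Cutkosky A, and Paschalidis IC. Unconstrained dynamic regret via sparse coding. NeurIPS; 2023. arXiv:2301.13349.

\bibitem{ZJCZ} Zhao Y, Jacobsen A, Cesa-Bianchi N, and Zhao P. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151. 2026.

\end{thebibliography}
\end{document}
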